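\documentclass[wcp]{jmlr}

\newcommand{\expect}{\mathbf{E}}
\newcommand{\reals}{\mathbb{R}}

\title[A Direct Proof of the Generalized Optimality Equations]{A Direct Proof of the Generalized Optimality Equations for Sequential Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ortega and Braun solved the free energy problem for decision trees in which every node has its own inverse temperature. Their proof works through a nested family of variational problems by backward induction. Here we prove the theorem without solving any of these problems. We take the logarithm of the proposed solution, sum it along a path, and apply the inequality $\log u\le u-1$. This gives optimality, uniqueness and the optimal value for any arrangement of positive and negative temperatures. It also gives Expectimax, Minimax and Expectiminimax without a passage to the limit. The calculation is known for a single positive temperature. Our contribution is to show that it suffices for the general theorem, adversarial nodes included.
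\end{abstract}

\section{Introduction}

A decision tree is evaluated by taking a maximum where the agent moves, a minimum where an opponent moves, and an average where chance moves. Combining these operations gives the rules \emph{Expectimax}, \emph{Minimax} and \emph{Expectiminimax} \citep{Bellman1957,Michie1966}. \citet{OrtegaBraun2012} obtained all three from one model of bounded rationality. Each node pays an information cost for departing from a base distribution, at a price set by its own inverse temperature. Their main theorem, the last one of their Section~3.1, gives the policy that extremizes the resulting free energy.

The proofs known to us at this level of generality use dynamic programming. The original one expands the free energy into nested sums, optimizes the innermost sum, substitutes the result and repeats. Later accounts refer to this proof \citep{OrtegaBraun2013} or follow the same route \citep{Evans2021}. Related games with one temperature per player have been treated through contracting Bellman operators \citep{GrauMoya2018} and through the Shapley--Bellman recursion \citep{Gaubert2025}.

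More is known when all nodes share one positive temperature, as in KL control \citep{Todorov2009,Kappen2012}. \citet[Corollary~2]{Nachum2017} showed that the optimal policy and its values satisfy a telescoping identity along every path. \citet[Lemma~26]{Mei2020} expressed the loss of any other policy as an accumulated Kullback-Leibler divergence from the optimal one. Short forms of this calculation appear in \citet[Equation~4]{Cohen2025} and \citet[Appendix~A.7.2]{Tran2026}, and the cancellation behind it is that of potential-based reward shaping \citep{Ng1999}.

The purpose of this paper is to prove the general theorem by that calculation alone. The path identity follows from the \emph{formula} for the policy, before the policy is known to be optimal, and it is indifferent to the size and sign of each temperature. It can therefore replace the whole inductive optimization. The appendix contains the proofs, which use no outside results.

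\section{Free Energy}

\subsection{Equilibrium Distribution}

The idea is visible in a single decision. Take a strictly positive distribution $Q$ on a finite set, a utility function $U$ and an inverse temperature $\alpha\neq0$. The free energy and the equilibrium distribution are
\[
    F[P]=\sum_x P(x)\Bigl\{U(x)-\frac1\alpha\log\frac{P(x)}{Q(x)}\Bigr\},
    \qquad
    P^*(x)=\frac1Z\,Q(x)e^{\alpha U(x)},
\]
where $Z$ normalizes $P^*$. For $P=P^*$, the expression in braces equals $\frac1\alpha\log Z$ \emph{for every outcome} $x$. Its average under any other distribution is the same constant, and so
\begin{equation}\label{eq:one-step}
    F[P]=\frac1\alpha\log Z-\frac1\alpha\sum_xP(x)\log\frac{P(x)}{P^*(x)}.
\end{equation}
Here and below, outcomes of probability zero are omitted from averages.

\subsection{Sign of the Resource Costs}

The last sum in~\eqref{eq:one-step} is nonnegative. Hence $P^*$ maximizes $F$ if $\alpha>0$ and minimizes it if $\alpha<0$. A node with a negative inverse temperature must therefore be given to a minimizing opponent. This is also how \citet{OrtegaBraun2012} interpret such nodes, although their proof is worded for maximization only. In a tree with both signs, the extremum to look for is a saddle point.

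\section{General Decision Trees}

Consider a finite tree of depth $T$. Its nodes are histories $h=x_1\cdots x_t$, its root is the empty history $\varepsilon$, and the move $x$ leads from $h$ to $hx$. Each internal node has an inverse temperature $\beta(h)\in\reals\setminus\{0\}$, a base distribution $Q(\cdot|h)$ and real rewards $R(\cdot|h)$. As in the original proof, these data stay fixed while the policy varies. Moves of base probability zero would have infinite information cost and are left out, so that $Q>0$.

A \emph{policy} $P$ assigns a distribution $P(\cdot|h)$, possibly with zeros, to every internal node. We write $P(h)$ for the probability of reaching $h$ and $\expect_P$ for the average over paths.

\subsection{Free Energy and its Solution}

With $x_{<t}=x_1\cdots x_{t-1}$, the free energy of a policy is
\begin{equation}\label{eq:free-energy}
    F[P]=\expect_P\sum_{t=1}^T\biggl\{R(x_t|x_{<t})
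      -\frac1{\beta(x_{<t})}\log\frac{P(x_t|x_{<t})}{Q(x_t|x_{<t})}\biggr\}.
\end{equation}
This is the functional of \citet{OrtegaBraun2012} without its additive constant $U(\varepsilon)$.

\begin{definition}[Solution]
The nodes with $\beta>0$ belong to the agent, who maximizes $F$. Those with $\beta<0$ belong to the opponent, who minimizes $F$. A policy is a \emph{solution} if neither player can gain by changing it at any set of their own nodes.
\end{definition}
When all inverse temperatures are positive, a solution is just a global maximizer of $F$. We can now state the theorem of Ortega and Braun, with uniqueness and the optimal value made explicit.

\begin{theorem}\label{theo:solution}
Set $V=0$ at the leaves, and at each internal node define
\begin{gather}
    Z(h)=\sum_xQ(x|h)\,e^{\beta(h)[R(x|h)+V(hx)]},
    \qquad
    V(h)=\frac1{\beta(h)}\log Z(h),\label{eq:value}\\
    P^*(x|h)=\frac1{Z(h)}\,Q(x|h)\,e^{\beta(h)[R(x|h)+V(hx)]}.\label{eq:policy}
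\end{gather}
Then $P^*$ is the unique solution, and $F[P^*]=V(\varepsilon)$. A player who deviates from $P^*$ alone is strictly worse off.
\end{theorem}
Writing $V(hx)=\frac{1}{\beta(hx)}\log Z(hx)$, with $Z=1$ at the leaves, gives the formulas in their original form.

The theorem also contains the nested reading of the problem. Formulas \eqref{eq:value} and~\eqref{eq:policy} at a node $h$ involve only the subtree rooted at $h$, so the theorem applies to that subtree with the same $V$ and $P^*$. Thus $V(h)$ is the optimal value of the subtree, and $P^*(\cdot|h)$ is the unique best choice at $h$ when the nodes below it follow $P^*$.

\subsection{Generalized Optimality Equations}

Equations~\eqref{eq:value} are the generalized optimality equations. The classical node types can be added to them directly. A node with $\beta=+\infty$ belongs to the agent, and one with $\beta=-\infty$ to the opponent. A node with $\beta=0$ belongs to neither player, and every policy must equal $Q$ there. At all three types, the information cost in~\eqref{eq:free-energy} is zero.

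\begin{theorem}\label{theo:classical}
Allow $\beta(h)\in[-\infty,+\infty]$. Set $V=0$ at the leaves, keep \eqref{eq:value} and~\eqref{eq:policy} where $\beta(h)$ is finite and nonzero, and elsewhere set
\[
    V(h)=
    \begin{cases}
    \max_x\{R(x|h)+V(hx)\} & \text{if }\beta(h)=+\infty,\\
    \sum_xQ(x|h)\{R(x|h)+V(hx)\} & \text{if }\beta(h)=0,\\
    \min_x\{R(x|h)+V(hx)\} & \text{if }\beta(h)=-\infty.
    \end{cases}
\]
In these three cases let $P^*(\cdot|h)$ be supported on maximizing moves, equal to $Q(\cdot|h)$, and supported on minimizing moves, respectively. Then $P^*$ is a solution, and $F[P^*]=V(\varepsilon)$.
\end{theorem}
Expectimax uses the values $\{+\infty,0\}$, Minimax uses $\{+\infty,-\infty\}$, and Expectiminimax uses all three. Uniqueness can fail here, because moves may tie and nodes may go unreached.

\section{Discussions \& Conclusions}

A dynamic programming proof of Theorem~\ref{theo:solution} has to put the objective into nested form, solve the variational problem at a node, and carry the optimum up the tree. To obtain a global maximum or a saddle point, it must also show that the node-by-node optima withstand simultaneous changes at many nodes. None of these steps occurs in the proof below. Recursion is used only in the statement, to define $V$. The proof evaluates $F$ at an arbitrary policy, in~\eqref{eq:gap}, and reads the theorem off the signs of the terms. The same formula says exactly how much each deviation costs.

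The simplification is relative to the proofs of the general theorem. For a single positive temperature our argument reduces to the known calculation cited in the introduction, and we claim no improvement on it there. Nor are the individual ingredients new. For positive $\beta$, the sum in~\eqref{eq:gap} is a weighted form of the dilated divergence used in extensive-form games \citep{Hoda2010,Bai2022}. Reading a saddle point off a signed identity is analogous to completing the square in linear-quadratic games \citep{Basar1995}, and the uniqueness step is the usual interchange argument for zero-sum games. We do not know of an earlier proof of the theorem along these lines for node-dependent temperatures of both signs.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{theo:solution}}
\begin{proof}
Taking logarithms in~\eqref{eq:policy} gives, whenever $P(x|h)>0$,
\begin{equation}\label{eq:edge}
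    R(x|h)-\frac1{\beta(h)}\log\frac{P(x|h)}{Q(x|h)}
    =V(h)-V(hx)-\frac1{\beta(h)}\log\frac{P(x|h)}{P^*(x|h)}.
\end{equation}
Insert this into~\eqref{eq:free-energy}. The differences $V(h)-V(hx)$ add up to $V(\varepsilon)$ along every path, and the edge from $h$ to $hx$ is used with probability $P(h)P(x|h)$. Hence, summing over internal nodes,
\begin{equation}\label{eq:gap}
    F[P]=V(\varepsilon)-\sum_h\frac{P(h)}{\beta(h)}\,D_h,
    \qquad\text{where}\qquad
    D_h=\sum_xP(x|h)\log\frac{P(x|h)}{P^*(x|h)}.
\end{equation}
If $P$ agrees with $P^*$ at $h$, then $D_h=0$. Otherwise they differ at some move with $P(x|h)>0$, and $\log u<u-1$ for $u\neq1$ gives
\[
    -D_h<\sum_{x:\,P(x|h)>0}\bigl[P^*(x|h)-P(x|h)\bigr]\le0 .
\]

Thus $F[P^*]=V(\varepsilon)$. If one player alone deviates from $P^*$, every nonzero term $P(h)D_h/\beta(h)$ has the sign of that player's $\beta$. There is such a term, since a changed node nearest the root has $P(h)=P^*(h)>0$. So the deviating player is strictly worse off, and $P^*$ is a solution.

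Finally, split any solution into the parts $(P_+,P_-)$ of the agent and the opponent. Then
\[
    V(\varepsilon)\le F[P^*_+,P_-]\le F[P_+,P_-]\le F[P_+,P^*_-]\le V(\varepsilon).
\]
The inner inequalities hold because $(P_+,P_-)$ is a solution. The outer ones were just proved, and are strict unless $P_-=P^*_-$ and $P_+=P^*_+$, respectively. Hence $(P_+,P_-)=P^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:classical}}
\begin{proof}
Let $A(x|h)=R(x|h)+V(hx)-V(h)$. Use~\eqref{eq:edge} where $\beta(h)$ is finite and nonzero, and $R(x|h)=V(h)-V(hx)+A(x|h)$ elsewhere. The same summation gives
\[
    F[P]=V(\varepsilon)+\sum_hP(h)\,g_h,
    \qquad
    g_h=
    \begin{cases}
    \sum_xP(x|h)A(x|h) & \text{if }\beta(h)\in\{0,\pm\infty\},\\
    -D_h/\beta(h) & \text{otherwise.}
    \end{cases}
\]
By the definitions of $V$ and $P^*$, we have $g_h=0$ wherever $P$ agrees with $P^*$, which includes all chance nodes. Moreover $D_h\ge0$, while $A\le0$ where $\beta=+\infty$ and $A\ge0$ where $\beta=-\infty$. So $g_h\le0$ at the agent's nodes and $g_h\ge0$ at the opponent's. Hence $F[P^*]=V(\varepsilon)$, and neither player gains by deviating alone.
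\end{proof}

\begin{thebibliography}{17}

\bibitem[Bai et~al.(2022)]{Bai2022}
Y.~Bai, C.~Jin, S.~Mei, Z.~Song, and T.~Yu.
Efficient Phi-regret minimization in extensive-form games via online mirror descent.
arXiv:2205.15294, 2022.

\bibitem[Ba\c{s}ar and Bernhard(1995)]{Basar1995}
T.~Ba\c{s}ar and P.~Bernhard.
\emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}.
Birkh\"auser, second edition, 1995.

\bibitem[Bellman(1957)]{Bellman1957}
R.~Bellman.
\emph{Dynamic Programming}.
Princeton University Press, 1957.

\bibitem[Cohen et~al.(2025)]{Cohen2025}
T.~Cohen et~al.
Soft policy optimization: Online off-policy RL for sequence models.
arXiv:2503.05453, 2025.

\bibitem[Evans and Prokopenko(2021)]{Evans2021}
B.~P. Evans and M.~Prokopenko.
Bounded rationality for relaxing best response and mutual consistency: The quantal hierarchy model of decision-making.
arXiv:2106.15844, 2021.

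\bibitem[Gaubert and Vlassopoulos(2025)]{Gaubert2025}
S.~Gaubert and Y.~Vlassopoulos.
ReLU and softplus neural nets as zero-sum turn-based games.
arXiv:2512.20582, 2025.

\bibitem[Grau-Moya et~al.(2018)]{GrauMoya2018}
J.~Grau-Moya, F.~Leibfried, and H.~Bou-Ammar.
Balancing two-player stochastic games with soft Q-learning.
arXiv:1802.03216, 2018.

\bibitem[Hoda et~al.(2010)]{Hoda2010}
S.~Hoda, A.~Gilpin, J.~Pe\~na, and T.~Sandholm.
Smoothing techniques for computing Nash equilibria of sequential games.
\emph{Mathematics of Operations Research}, 35(2):494--512, 2010.

\bibitem[Kappen et~al.(2012)]{Kappen2012}
H.~J. Kappen, V.~G\'omez, and M.~Opper.
Optimal control as a graphical model inference problem.
\emph{Machine Learning}, 87:159--182, 2012.

\bibitem[Mei et~al.(2020)]{Mei2020}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans.
On the global convergence rates of softmax policy gradient methods.
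arXiv:2005.06392, 2020.

\bibitem[Michie(1966)]{Michie1966}
D.~Michie.
Game-playing and game-learning automata.
In \emph{Advances in Programming and Non-Numerical Computation}, pages 183--200. Pergamon, 1966.

\bibitem[Nachum et~al.(2017)]{Nachum2017}
O.~Nachum, M.~Norouzi, K.~Xu, and D.~Schuurmans.
Bridging the gap between value and policy based reinforcement learning.
arXiv:1702.08892, 2017.

\bibitem[Ng et~al.(1999)]{Ng1999}
A.~Y. Ng, D.~Harada, and S.~Russell.
Policy invariance under reward transformations: Theory and application to reward shaping.
In \emph{International Conference on Machine Learning}, 1999.

\bibitem[Ortega and Braun(2012)]{OrtegaBraun2012}
P.~A. Ortega and D.~A. Braun.
Free energy and the generalized optimality equations for sequential decision making.
arXiv:1205.3997, 2012.

\bibitem[Ortega and Braun(2013)]{OrtegaBraun2013}
P.~A. Ortega and D.~A. Braun.
Thermodynamics as a theory of decision-making with information-processing costs.
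\emph{Proceedings of the Royal Society A}, 469:20120683, 2013. arXiv:1204.6481.

\bibitem[Todorov(2009)]{Todorov2009}
E.~Todorov.
Efficient computation of optimal actions.
\emph{Proceedings of the National Academy of Sciences}, 106(28):11478--11483, 2009.

\bibitem[Tran et~al.(2026)]{Tran2026}
A.~Tran, J.~Wan, N.~Kallus, and A.~Bibaut.
Scalable multi-task inverse reinforcement learning.
arXiv:2610.00758, 2026.

\end{thebibliography}

\end{document}
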